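# Rejecting the No-Blur Solution for Arbitrary Images under Random Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind deconvolution in which the total variation of the image is weighted by the $L^p$ norm of the blur kernel. Jin, Roth and Favaro argued that for $p\ge2$ this prior prefers the true blur/image pair to the no-blur pair, provided the image gradients are i.i.d. Gaussian. We show that the assumption on the image can be dropped if the blur is random. Fix any nonconstant periodic image and blur it, without noise, by a kernel drawn uniformly from those on a given set of $n$ pixels. For $2<p<\infty$, the true pair fails to be preferred with probability at most $(1+o(1))\sqrt{2/\pi}\,\Gamma(p+1)^{1/p}n^{1/p-1/2}$. The rate and the constant are optimal. For $p\le2$ and square supports, the worst-case failure probability tends to one. For fixed kernels, we extend the original result to non-Gaussian i.i.d. gradients and correct it at $p=2$. Over all rotation-invariant gradient laws with finite mean, the critical exponent is $\log2/\log(4/\pi)\approx2.869$.

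## 1 Introduction

Blind deconvolution seeks a sharp image $x$ and a kernel $k$ given only $y=k*x$. One explanation of the data is always available: the kernel is the Dirac $\delta$ and the image is $y$ itself. The classic total variation (TV) formulation [2] prefers this no-blur pair to the truth [3, 4].

Jin, Roth and Favaro [1] traced the problem to the way the scale of the kernel is fixed. Normalizing the kernel in $L^p$ instead of $L^1$ multiplies the TV term by $|k|_p$. Their Proposition 1 states that, for $p\ge2$ and i.i.d. Gaussian gradients, the true pair then has lower energy than the no-blur pair with high probability.

No image model satisfies this hypothesis exactly, because the differences around a square of four pixels sum to zero. Natural gradients are also heavy-tailed and correlated along edges. Nevertheless, the conclusion held in [1] for fixed natural images and randomly generated blurs. This suggests placing the randomness in the blur and asking for a theorem about all images.

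**Contributions:** We (1) prove that, for **every nonconstant image** and $p>2$, a wide kernel with i.i.d. entries of bounded density and finite moments is preferred with high probability, and we find the **exact asymptotics of the worst-case failure probability**; (2) extend the result of [1], for fixed kernels, to three classes of non-Gaussian i.i.d. gradients, with a sharp bound for each; (3) give fixed-kernel guarantees for actual images drawn from Gaussian and TV priors; (4) show that $p=2$ is not sufficient for Gaussian gradients; (5) extend the first result to small noise and to all competitors with a sufficiently peaked kernel, for a range of regularization weights. We do not claim that the true pair is a global minimizer.

## 2 Prior Work

Levin et al. [3] showed that common gradient priors favor blurry images. Perrone and Favaro [4] and Benichoux et al. [5] proved that global minimizers are trivial under $L^1$ normalization. Cho and Lee [6] studied conditions under which a MAP energy favors the sharp solution, and Wipf and Zhang [7] identified the role of the $L^2$ norm of the kernel in variational methods.

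Recovery guarantees are known for sparse signals. Zhang et al. [8] describe the local minima of a simplified objective on the sphere for isolated spikes. Kuo et al. [9] recover shift-incoherent kernels, and Sun and Donoho [10] recover invertible filters from a rough initial guess. Both assume Bernoulli–Gaussian signals. These works reach stronger conclusions than ours under a specific signal model. For the comparison studied here, the closest result is that of [1], and we know of none that covers arbitrary images.

Our main proof is a small-ball estimate. It uses the marginal density bound of Rudelson and Vershynin [13], in the form given by Livshyts, Paouris and Pivovarov [14]. For log-concave laws, linear small-ball bounds for norms are due to Latała [12]. To get the exact constant we separate nearly collinear configurations from the rest, an idea familiar from the Littlewood–Offord problem; see Tao and Vu [11].

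For fixed kernels the question becomes a Khinchin-type inequality. Sharp constants are known for random signs [15, 16], random phases [18] and Gaussian mixtures [21], and variants for phases are studied in [19, 20]. We use Haagerup's integral method [16], a reduction to two-point laws as in Mattner [17], and an induction that is standard in complex convexity [22]. We prove the versions we need and claim no priority for them as inequalities. The treatment of gradient priors as Gaussian fields with random variances follows work such as [23].

## 3 Blind Deconvolution

Images are real functions on the periodic grid $\mathbb Z_m^2$, with $N=m^2$ pixels. Let $\nabla=(\partial_1,\partial_2)$ denote forward differences and let $\mathrm{TV}(x)=\sum_i|\nabla x(i)|$, where $|\cdot|$ is the Euclidean norm. A *kernel* satisfies $k\ge0$ and $|k|_1=1$, and its nonzero entries are its *taps*. For $1\le p<\infty$ and $\lambda>0$, the formulation of [1] minimizes

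$$\mathcal E(h,z)=|y-h*z|_2^2+\lambda|h|_p\,\mathrm{TV}(z)\tag{1}$$

over kernels $h$ and images $z$.

Let $x$ be nonconstant and $y=k*x$. Both $(k,x)$ and $(\delta,y)$ fit the data exactly. Hence $\mathcal E(k,x)<\mathcal E(\delta,y)$ if and only if

$$\rho_x(k):=\frac{\mathrm{TV}(k*x)}{\mathrm{TV}(x)}>|k|_p.\tag{2}$$

We say that the true pair *wins* if (2) holds and *fails* otherwise. Both sides are homogeneous, so (2) may be tested on any positive multiple of $k$.

For a $2\times2$ covariance matrix $\Sigma$, let $\Psi(\Sigma)=\mathbb E|Z|$ with $Z\sim\mathcal N(0,\Sigma)$. Then

$$\sqrt{2/\pi}\,\sqrt{\operatorname{tr}\Sigma}\le\Psi(\Sigma)\le\tfrac{\sqrt\pi}{2}\sqrt{\operatorname{tr}\Sigma},\tag{3}$$

and the first inequality is strict if $\Sigma$ is nonsingular. Indeed, for independent standard Gaussians $Z_1,Z_2$, the function $a\mapsto\mathbb E(aZ_1^2+(1-a)Z_2^2)^{1/2}$ is strictly concave on $[0,1]$ and symmetric about $1/2$.

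### 3.1 Arbitrary images

Let $D\ge0$ be a random variable with density at most $B$ and all moments finite. Write $\sigma^2=\operatorname{Var}D$ and $\mu_p=(\mathbb ED^p)^{1/p}$. Given a set $S$ of $n$ pixels and independent copies $D_t$ of $D$, put

$$w=\sum_{t\in S}D_t\delta_t,\qquad k=w/|w|_1.\tag{4}$$

If $D$ is standard exponential, then $k$ is uniform on the simplex of kernels supported in $S$. In that case $\sigma=1$ and $\mu_p=\Gamma(p+1)^{1/p}$.

We measure the local sparsity of the gradients by

$$\kappa=\frac1{\mathrm{TV}(x)}\sum_i\Big(\frac1n\sum_{t\in S}|\nabla x(i-t)|^2\Big)^{1/2}.$$

Comparing the $\ell^1$ and $\ell^2$ norms in each window gives $1\le\kappa\le\sqrt n$. In this subsection, $C$ denotes constants that depend only on $p$ and the law of $D$.

**Proposition 1.** *Let $k$ be drawn as in (4), and let $P(x)$ be the probability that the true pair fails for a fixed nonconstant image $x$.*

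*(a) For every $m$, $S$, $x$ and $1\le p<\infty$, we have $P(x)\le C\kappa^{-1}n^{1/p-1/2}$.*

*(b) If $2<p<\infty$, then as $n\to\infty$, uniformly in $m$, $S$ and $x$,*

$$P(x)\le(1+o(1))\sqrt{\frac2\pi}\;\frac{\mu_p}{\sigma}\;n^{1/p-1/2}.\tag{5}$$

*(c) Let $S$ be a square of even side $L\to\infty$, and take the supremum of $P(x)$ over all $m>L$ and all nonconstant $x$. For $p>2$, this supremum is asymptotic to the right side of (5). For $1\le p\le2$, it tends to $1$.*

*Proof.* We give the first two steps in greater generality for later use.

**Spherical representation:** Fix pixels $t_1,\dots,t_n$, not necessarily distinct, and weights $b_j>0$. For $a\in\mathbb R^n$, set

$$R(a)=\rho_x\Big(\sum_ja_jb_j\delta_{t_j}\Big).$$

Let $e_\phi=(\cos\phi,\sin\phi)$, so that $|g|=\frac14\int_0^{2\pi}|\langle g,e_\phi\rangle|\,d\phi$ for $g\in\mathbb R^2$. Define $v(i,\phi)\in\mathbb R^n$ by $v_j=b_j\langle\nabla x(i-t_j),e_\phi\rangle$. Then

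$$R(a)=\frac1{4\,\mathrm{TV}(x)}\sum_i\int_0^{2\pi}|\langle a,v(i,\phi)\rangle|\,d\phi=M\int|\langle a,u\rangle|\,d\nu(u).\tag{6}$$

Here $M=(4\,\mathrm{TV}(x))^{-1}\sum_i\int|v|_2\,d\phi$, and $\nu$ is the law of $v/|v|_2$ when $(i,\phi)$ has density proportional to $|v|_2$.

Apply the triangle inequality to the vectors $(|v_j|)_j$, first in the integral over $\phi$ and then in the sum over $i$. This gives

$$M\ge\frac1{\mathrm{TV}(x)}\sum_i\Big(\sum_jb_j^2|\nabla x(i-t_j)|^2\Big)^{1/2}\ge|b|_2.\tag{7}$$

**Small-ball bound:** Let $U\in\mathbb R^n$ have independent coordinates with densities at most $B$. By [14, Theorem 1.1], its orthogonal projection on any $d$-dimensional subspace has density at most $(\sqrt2B)^d$. (For $d=n$ this is immediate.)

Let $\tau=t/M$ with $t>0$. If $R(U)\le t$, then (6) gives

$$\int(2\tau-|\langle U,u\rangle|)_+\,d\nu(u)\ge\tau.$$

The expectation of this integral is at most $\sqrt2B(2\tau)^2$. By Markov's inequality,

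$$\mathbb P(R(U)\le t)\le4\sqrt2\,Bt/M.\tag{8}$$

**Part (a):** From now on, the $t_j$ enumerate $S$, $b_j=1$ and $U_j=D_{t_j}$. Failure means $R(U)\le|U|_p$, and (7) gives $M\ge\kappa\sqrt n$. For fixed $\varepsilon>0$, Chebyshev's inequality for $\sum_jU_j^p$ gives

$$\mathbb P\Big(\big||U|_p-\mu_pn^{1/p}\big|>\varepsilon\mu_pn^{1/p}\Big)=O(1/n).\tag{9}$$

Now use (8) with $t=2\mu_pn^{1/p}$. The error in (9) is absorbed because $\kappa\le\sqrt n$.

**Part (b):** Fix $0<\varepsilon\le1/2$. The matrix $A=\int uu^\top d\nu(u)$ is positive semidefinite with trace one. Let $\Lambda$ be its largest eigenvalue and $f$ a corresponding unit eigenvector.

Suppose first that $\Lambda\ge1-\varepsilon$, and put $c=M\Lambda f$. For every $a$,

$$|\langle a,c\rangle|=M\Big|\int\langle a,u\rangle\langle u,f\rangle\,d\nu(u)\Big|\le R(a).$$

Since TV is shift invariant, $R$ equals $1$ at each coordinate vector. Thus $|c|_\infty\le1$, while $|c|_2\ge(1-\varepsilon)\sqrt n$. It follows that $|c|_3^3/|c|_2^3\le2/\sqrt n$. The Berry–Esseen theorem for $\langle U,c\rangle$ now yields

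$$\mathbb P(R(U)\le t)\le\mathbb P(|\langle U,c\rangle|\le t)\le\sqrt{\frac2\pi}\,\frac{t}{(1-\varepsilon)\sigma\sqrt n}+\frac C{\sqrt n}.\tag{10}$$

Suppose instead that $\Lambda<1-\varepsilon$. Then

$$\iint\langle u,u'\rangle^2\,d\nu\,d\nu=\operatorname{tr}A^2<1-\varepsilon.$$

Call $(u,u')$ *separated* if $1-\langle u,u'\rangle^2\ge\varepsilon/2$. The separated pairs have $\nu\otimes\nu$-measure at least $\varepsilon/2$.

Put $r=8t/(\varepsilon\sqrt n)$. If $R(U)\le t$, then (6) shows that $\nu\{u:|\langle U,u\rangle|>r\}\le\varepsilon/8$. In that event, the separated pairs satisfying

$$|\langle U,u\rangle|\le r\quad\text{and}\quad|\langle U,u'\rangle|\le r$$

have measure at least $\varepsilon/4$. For a fixed separated pair, these conditions confine a two-dimensional projection of $U$ to a parallelogram of area at most $4r^2\sqrt{2/\varepsilon}$. That projection has density at most $2B^2$. Fubini's theorem and Markov's inequality give

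$$\mathbb P(R(U)\le t)\le\frac4\varepsilon\cdot8B^2r^2\sqrt{2/\varepsilon}\le\frac{Ct^2}{\varepsilon^{7/2}n}.\tag{11}$$

Take $t=(1+\varepsilon)\mu_pn^{1/p}$ and combine (9)–(11). For $2<p<\infty$, each of $n^{-1}$, $n^{-1/2}$ and $n^{2/p-1}$ is $o(n^{1/p-1/2})$. None of the bounds depends on $m$, $S$ or $x$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (5).

**Part (c), $p>2$:** Take $m$ even and the stripe image $x(i)=(-1)^{i_1}$. Then $w*x=Xx$, where $X=\sum_{t\in S}(-1)^{t_1}D_t$. Since $L$ is even, $X$ has mean zero and variance $\sigma^2n$. By (9) and Berry–Esseen,

$$P(x)\ge\mathbb P\big(|X|\le(1-\varepsilon)\mu_pn^{1/p}\big)-O(1/n)=(1-\varepsilon+o(1))\sqrt{\frac2\pi}\,\frac{\mu_p}\sigma\,n^{1/p-1/2}.$$

As $\varepsilon$ is arbitrary, this matches (5).

**Part (c), $p\le2$:** Since $|w|_p\ge|w|_2$, it suffices to treat $p=2$. Let $x$ have i.i.d. standard Gaussian pixels, independent of $w$. Given $w$, the field $\nabla(w*x)$ is stationary with finite range of dependence. Its covariance at one pixel is $\Sigma_w=(\langle\partial_aw,\partial_bw\rangle)_{a,b}$. Hence $\rho_x(w)\to\Psi(\Sigma_w)/\Psi(\Sigma_\delta)$ in probability as $m\to\infty$.

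At an interior pixel $t$ of $S$,

$$\mathbb E[\partial_aw(t)\,\partial_bw(t)]=\sigma^2(1+\mathbf 1_{a=b})=\sigma^2(\Sigma_\delta)_{ab}.$$

These products have finite range of dependence, and there are only $O(L)$ boundary terms. So $\Sigma_w/n\to\sigma^2\Sigma_\delta$ in probability as $L\to\infty$, and

$$\frac{\Psi(\Sigma_w)}{\Psi(\Sigma_\delta)\,|w|_2}\to\frac\sigma{\mu_2}<1.$$

The last inequality holds because $\mathbb ED>0$. The average of $P(x)$ over $x$ therefore tends to one when first $m\to\infty$ and then $L\to\infty$. The supremum is at least this average. ∎

*Remark 1 (sparse gradients).* Suppose each window $i-S$ contains at most $\theta n$ nonzero gradients. Cauchy–Schwarz gives $\kappa\ge\theta^{-1/2}$. At $p=2$, the value recommended in [1], the failure probability is then at most $C\sqrt\theta$, however the edges are arranged. If each window contains $O(\sqrt n)$ edge pixels, it tends to zero for every $p>4/3$.

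*Remark 2 (other blur models).* Both of the following bounds hold for every nonconstant image.

- Take any kernel $k^\circ$, multiply its taps by independent factors uniform on $[1-\eta,1+\eta]$, where $0<\eta\le1$, and renormalize. Equations (7) and (8), with $b=k^\circ$ and $t=2|k^\circ|_p$, bound the failure probability by $4\sqrt2\,|k^\circ|_p/(\eta|k^\circ|_2)$.
- Let the camera follow any fixed path $t_1,\dots,t_n$ with i.i.d. dwell times $D_j$, so that $w=\sum_jD_j\delta_{t_j}$. Let $\ell(t)$ count the visits to pixel $t$. Minkowski's inequality gives $\mathbb E|w|_p^p\le\mu_p^p|\ell|_p^p$. By (8) and Markov's inequality, the failure probability is at most $CK|\ell|_p/\sqrt n+K^{-p}$ for every $K>0$. It tends to zero whenever $|\ell|_p=o(\sqrt n)$.

### 3.2 Fixed kernels and independent gradients

We now adopt the idealization of [1]. The gradient is replaced by an i.i.d. field $g_i\in\mathbb R^2$, and the ratio in (2) becomes $\sum_i|(k*g)_i|/\sum_i|g_i|$. Let

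$$p_*=\frac{\log2}{\log(4/\pi)}\approx2.869.$$

**Proposition 2.** *Fix a finitely supported kernel $k$ with at least two taps, and assume $0<\mathbb E|g_0|<\infty$. As $N\to\infty$, the ratio converges in probability to $\Phi(k)=\mathbb E|\sum_jk_jg_j|/\mathbb E|g_0|$. In particular, the true pair wins with probability tending to one if $\Phi(k)>|k|_p$.*

*(a) Let $g_0=sZ$, where $Z\sim\mathcal N(0,I)$ and $s\ge0$ are independent. Then $\Phi(k)\ge|k|_2$, with equality exactly when $s$ is constant. So every $p>2$ suffices, and $p=2$ suffices unless $g_0$ is Gaussian.*

*(b) If $g_0$ is rotation invariant, then $\Phi(k)\ge|k|_{p_*}$, so every $p>p_*$ suffices. There are such a law and a kernel for which, at every $p<p_*$, the true pair fails with probability tending to one.*

*(c) If only $\mathbb Eg_0=0$ is assumed, then $\Phi(k)\ge|k|_2/\sqrt2$. This constant is optimal, and no finite $p$ suffices for all such laws and kernels.*

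*Proof.* Apart from $O(m)$ terms that wrap around the grid, the numerator splits into finitely many sums of i.i.d. terms, as in [1]. The law of large numbers gives the limit. Note also that $|k|_p$ is strictly decreasing in $p$.

**Gaussian mixtures:** Conditioning on the scales and using Jensen's inequality gives

$$\Phi(k)=\frac{\mathbb E(\sum_jk_j^2s_j^2)^{1/2}}{\mathbb Es}\ge|k|_2.$$

Equality holds exactly when $(k_js_j)_j$ is almost surely a multiple of its mean. Since $k$ has at least two taps, this means that independent copies of $s$ coincide, that is, $s$ is constant.

**Rotation-invariant laws:** Identify $\mathbb R^2$ with $\mathbb C$. Write $g_j=r_j\xi_j$, with $\xi_j$ uniform on the unit circle and independent of $r_j\ge0$. Jensen's inequality in the $r_j$ gives $\Phi(k)\ge\mathbb E|\sum_jk_j\xi_j|$. With $q=p_*$, we claim that

$$\mathbb E|z+b\xi|\ge(|z|^q+b^q)^{1/q}\qquad(z\in\mathbb C,\ b\ge0).\tag{12}$$

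The right side is convex and increasing in $|z|$. Induction and Jensen's inequality therefore turn (12) into $\mathbb E|\sum_jk_j\xi_j|\ge|k|_q$.

By symmetry and scaling, it suffices to prove (12) for $z=1$ and $b=t\in[0,1]$. Parseval's identity for $(1+t\xi)^{1/2}$ gives

$$F(t):=\mathbb E|1+t\xi|=\sum_{l\ge0}c_lt^{2l},\qquad c_l=\binom{1/2}{l}^2.$$

Direct integration gives $F(1)=4/\pi=2^{1/q}$. Dominated convergence gives

$$F'(1^-)=\mathbb E\frac{1+\operatorname{Re}\xi}{|1+\xi|}=\frac{F(1)}2.$$

The function $H(t)=\log F(t)-q^{-1}\log(1+t^q)$ vanishes at $0$ and $1$. On $(0,1)$, its derivative has the sign of

$$\psi(t)=(t^{1-q}+t)F'(t)-F(t)=\sum_{l\ge1}c_l\big(2l\,t^{2l-q}+(2l-1)t^{2l}\big)-1.$$

This is a convex function of $\log t$, and $\psi(1^-)=0$. So once $\psi$ is nonpositive, it stays nonpositive up to $t=1$. Thus $H$ first increases and then does not increase. Hence $H\ge0$, which is (12).

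For unit-length gradients and two equal taps, $\Phi(k)=2/\pi=|k|_{p_*}$. This is less than $|k|_p$ whenever $p<p_*$.

**Centered laws:** By averaging over directions $e_\phi$, it suffices to prove $\mathbb E|\sum_ja_jX_j|\ge1/\sqrt2$ for i.i.d. real $X_j$ with $\mathbb EX_j=0$ and $\mathbb E|X_j|=1$, where $a_j>0$ and $|a|_2=1$. If some $a_j^2\ge1/2$, this follows by conditioning on $X_j$. So assume that all $s_j:=a_j^{-2}$ exceed $2$.

By Jensen's inequality we may replace $X_j$ by its conditional mean given $\mathbf 1_{X_j>0}$. With $\vartheta=\mathbb P(X_j>0)$, the new variable takes the values $1/(2\vartheta)$ and $-1/(2-2\vartheta)$. Put $\alpha=4\vartheta(1-\vartheta)$. Its characteristic function $\chi$ satisfies $|\chi(t)|^2=1-\alpha+\alpha\cos^2(t/\alpha)$. By convexity,

$$1-|\chi(t)|^s\ge\alpha\big(1-|\cos(t/\alpha)|^s\big)\qquad(s\ge2).$$

Use $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$, the weighted AM–GM inequality, and the substitution $t\mapsto\alpha t$. They give

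$$\mathbb E\Big|\sum_ja_jX_j\Big|\ge\sum_ja_j^2\,\frac2\pi\int_0^\infty\frac{1-|\chi(a_jt)|^{s_j}}{t^2}\,dt\ge\sum_ja_j^2J(s_j),$$

where $J(s)=\frac2\pi\int_0^\infty(1-|\cos(t/\sqrt s)|^s)t^{-2}dt$. Haagerup [16] proved that $J$ is increasing, with $J(2)=1/\sqrt2$. The bound follows.

Finally, take $g_0=\pm(1,0)$ with equal probabilities and two equal taps. Then $\Phi(k)=1/2=|k|_2/\sqrt2$, which is less than $|k|_p$ for all finite $p$. ∎

### 3.3 Fixed kernels and random images

To obtain actual images, we restrict a product density to gradient fields. The densities below are on the space of mean-zero images. For a nonconstant kernel, put $s_k=(|k|_2^2-1/N)^{1/2}>0$.

**Proposition 3.** *Let $k$ be any nonconstant kernel.*

*(a) Let $x$ have density proportional to $\exp(-\sum_i|\nabla x(i)|^2/(2v_i))$, where the $v_i>0$ have arithmetic mean $v_+$ and harmonic mean $v_-$. If*

$$\varepsilon:=\frac{2\sqrt2}\pi\sqrt{\frac{v_-}{v_+}}\;s_k-|k|_p>0,$$

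*then the true pair fails with probability at most $\exp(-\pi\varepsilon^2N/32)$.*

*(b) Let $x$ have density proportional to $\exp(-\mathrm{TV}(x))$. Then the true pair fails with probability at most $C|k|_p/s_k+\exp(-\pi|k|_p^2N/32)$, where $C$ is an absolute constant.*

*Proof.* In (a), $x$ is a standard Gaussian vector for the quadratic form $Q(z)=\sum_i|\nabla z(i)|^2/v_i$.

**Sharp image:** We have $\mathbb EQ(x)=N-1$. So (3) and Cauchy–Schwarz give $\mathbb E\,\mathrm{TV}(x)\le\frac{\sqrt\pi}2N\sqrt{v_+}$.

**Blurry image:** Let $\Pi$ be the Euclidean orthogonal projection of vector fields onto gradient fields. Its Fourier symbol is zero at $\omega=0$. Elsewhere it is the rank-one projection

$$\hat\Pi(\omega)=dd^*/|d|^2,\qquad d=(e^{\mathrm i\omega_1}-1,\ e^{\mathrm i\omega_2}-1)^\top.\tag{13}$$

For $a\in\{1,2\}$, let $f^{i,a}$ be the vector field whose $a$-th component at $j$ is $k(i-j)$ and whose other component is zero. Then $\partial_a(k*x)(i)=\langle f^{i,a},\nabla x\rangle$, and Parseval's identity gives $\sum_a|\Pi f^{i,a}|_2^2=s_k^2$. The matrix

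$$W_{ij}=s_k^{-2}\sum_a|\Pi f^{i,a}(j)|^2$$

has row sums one and depends only on $j-i$. It is therefore doubly stochastic.

Every linear functional $\ell$ satisfies $\operatorname{Var}\ell(x)=\sup_z(2\ell(z)-Q(z))$. Test this with $\nabla z=\tau\Pi f^{i,a}$, sum over $a$ and optimize over $\tau$. The result is

$$\mathbb E|\nabla(k*x)(i)|^2\ge s_k^2\Big/\sum_jW_{ij}v_j^{-1}.$$

By (3) and the convexity of $u\mapsto u^{-1/2}$, we get $\mathbb E\,\mathrm{TV}(k*x)\ge\sqrt{2/\pi}\,Ns_k\sqrt{v_-}$.

**Concentration:** The difference $\Delta=\mathrm{TV}(k*x)-|k|_p\mathrm{TV}(x)$ has mean at least $\frac{\sqrt\pi}2\varepsilon N\sqrt{v_+}$. Since $\mathrm{TV}(k*z)\le\mathrm{TV}(z)\le\sqrt{Nv_+Q(z)}$, it is Lipschitz for the norm $Q^{1/2}$ with constant $K=2\sqrt{Nv_+}$. The Gaussian bound $\mathbb P(\Delta\le\mathbb E\Delta-t)\le e^{-t^2/(2K^2)}$ proves (a).

**TV prior:** For $a>0$ and $r\ge0$,

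$$\frac{e^{-ar}}a=\int_0^\infty(2\pi v)^{-1/2}e^{-a^2v/2-r^2/(2v)}\,dv.$$

Applying this at each pixel with $a=1$ introduces random variances $v_i$. Given these, $x$ has the law in (a). Differentiating the identity in $a$ and in $r$ gives

$$\mathbb E[v_i\mid x]=1+|\nabla x(i)|,\qquad\mathbb E[v_i^{-1}\mid x]=|\nabla x(i)|^{-1}.$$

By homogeneity, $\mathbb E\,\mathrm{TV}(x)=N-1$. Hence $\mathbb Ev_+\le2$.

Next, subtract a constant from $x$ so that $x(i)=0$, and condition on all pixels except the two forward neighbors of $i$. The logarithm of the conditional density of $\nabla x(i)$ is Lipschitz with an absolute constant. A probability density on $\mathbb R^2$ with this property is bounded by an absolute constant. Since $1/|g|$ is locally integrable in the plane, $\mathbb Ev_-^{-1}\le C$.

Cauchy–Schwarz now gives $\mathbb E\sqrt{v_+/v_-}\le C$. By Markov's inequality, $\varepsilon\ge|k|_p$ outside an event of probability $C|k|_p/s_k$. Applying (a) conditionally proves (b). ∎

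## 4 Scale Normalization Analysis

Proposition 2(a) contains the result of [1] for $p>2$. For Gaussian gradients at $p=2$, the two energies have equal means, so a law of large numbers cannot separate them. The stated conclusion does not hold there.

**Proposition 4.** *Let $p=2$ and $N\to\infty$.*

*(a) For i.i.d. $\mathcal N(0,I)$ gradients and any fixed finitely supported kernel with at least two taps, the probability that the true pair wins tends to $1/2$.*

*(b) For the Gaussian images of Proposition 3(a) with all $v_i=1$, and a uniform horizontal blur of any sufficiently large fixed length, this probability tends to $0$.*

*Proof.* **Independent gradients:** The sum $\Delta=\sum_i(|(k*g)_i|-|k|_2|g_i|)$ has mean zero. Let $t\ne0$ be the difference of two tap positions, and put $Y=\sum_i\langle g_i,g_{i+t}\rangle$. Then $\mathbb EY=0$ and $\operatorname{Var}Y=O(N)$. By sign symmetry, $\mathbb E[|g_i|Y]=0$.

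For $Z=(k*g)_i$ and distinct pixels $j,j'$, Gaussian regression gives

$$\mathbb E[\langle g_j,g_{j'}\rangle\mid Z]=k(i-j)\,k(i-j')\,\frac{|Z|^2-\mathbb E|Z|^2}{|k|_2^4}.$$

Since $k\ge0$ and $\operatorname{Cov}(|Z|,|Z|^2)>0$, we get $\operatorname{Cov}(\Delta,Y)\ge cN$ for some $c>0$. By Cauchy–Schwarz, $\operatorname{Var}\Delta$ grows at least linearly in $N$.

The summands of $\Delta$ have bounded fourth moments and a dependency graph of bounded degree. Under these conditions the standardized sum is asymptotically normal [24]. Hence $\mathbb P(\Delta>0)\to1/2$.

**Gaussian images:** By (13), the covariance of $\nabla(k*x)(i)$ converges to

$$G_k=(2\pi)^{-2}\int_{[-\pi,\pi]^2}|\hat k(\omega)|^2\,\hat\Pi(\omega)\,d\omega.$$

Gaussian concentration, as above, gives $\rho_x(k)\to\Psi(G_k)/\Psi(G_\delta)$ in probability. The matrix $G_\delta$ has trace one. It is nonsingular because the two entries of $d$ are linearly independent functions. Thus $\Psi(G_\delta)>\sqrt{2/\pi}$ by (3).

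For a uniform horizontal blur of length $L$, the function $|\hat k|^2/|k|_2^2$ is the Fejér kernel in $\omega_1$. The map $\omega_1\mapsto\frac1{2\pi}\int\hat\Pi\,d\omega_2$ is continuous and equals $\operatorname{diag}(0,1)$ at zero. So, as $L\to\infty$,

$$\frac{\Psi(G_k)}{|k|_2\,\Psi(G_\delta)}\to\frac{\sqrt{2/\pi}}{\Psi(G_\delta)}<1.\qquad∎$$

So far the data have been exact and the competitor has been $(\delta,y)$. We now allow noise, kernels other than $\delta$, and any choice of the competing image.

**Proposition 5.** *Let $2<p<\infty$ and draw $k$ as in (4). There are $c,C>0$, depending only on $p$ and the law of $D$, with the following property. Fix a nonconstant image $x$ and $0<\gamma<1$, and put $T=\mathrm{TV}(x)/N$. With probability at least $1-\gamma-C/n$, simultaneously for all $\lambda$ and all data $y=k*x+\zeta$ satisfying*

$$0<\lambda\le c\gamma^2n^{-1/p}T,\qquad|\zeta|_2^2/N\le c\lambda n^{1/p-1}T,$$

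*we have $\mathcal E(h,z)>\mathcal E(k,x)$ for every image $z$ and every kernel $h$ with $|h|_p\ge C\gamma^{-1}n^{1/p-1/2}$.*

*Proof.* Use (8), together with (9) for the exponents $1$ and $p$. With the stated probability and suitable constants $c_1,C_1>0$,

$$\rho_x(k)\ge a:=c_1\gamma n^{-1/2},\qquad|k|_p\le b:=C_1n^{1/p-1}.$$

Put $\beta=2b/a$, let $|h|_p\ge\beta$, and set $r=k*x-h*z$. Then $|r+\zeta|_2^2\ge\frac12|r|_2^2-|\zeta|_2^2$. Also, since $|\nabla r|_2^2\le8|r|_2^2$,

$$\mathrm{TV}(z)\ge\mathrm{TV}(h*z)\ge\mathrm{TV}(k*x)-\sqrt{8N}\,|r|_2.$$

Minimizing the resulting lower bound over $|r|_2$ gives

$$\mathcal E(h,z)\ge2\lambda bTN-4\lambda^2\beta^2N-|\zeta|_2^2.$$

On the other hand, $\mathcal E(k,x)\le\lambda bTN+|\zeta|_2^2$. The difference is positive if $\lambda\le bT/(8\beta^2)=a^2T/(32b)$ and $|\zeta|_2^2<\lambda bTN/4$. Both conditions follow from the hypotheses when $c$ is small enough. ∎

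*Remark 3.* A kernel with $j$ taps has $|h|_p\ge j^{1/p-1}$. On the event above, no global minimizer of (1) can therefore have a kernel with fewer than $c'n^{(p-2)/(2p-2)}$ taps, where $c'>0$ depends on $\gamma$, $p$ and the law of $D$.

**Limitations.** In Propositions 1 and 5 the image is fixed before the kernel is drawn. The proofs use independent fluctuations of the taps, so they do not cover a prescribed smooth defocus kernel. The worst-case rate (5) is slow, and moderate kernel sizes rely on the sparsity factor $\kappa$. Finally, rejecting trivial solutions does not imply accurate reconstruction. In particular, our results do not address the bias toward uniform kernels that [1] observed for large $p$.

## 5 Conclusion

For wide kernels with i.i.d. taps as in (4), $L^p$ normalization with $p>2$ rejects the no-blur pair with high probability for each nonconstant image. Stripes are asymptotically the worst case, and the condition $p>2$ cannot be weakened. For fixed kernels and i.i.d. gradients of finite mean, the critical exponent is $2$ over isotropic Gaussian scale mixtures and $\log2/\log(4/\pi)$ over all rotation-invariant laws. The practical choice $p=2$ is supported by local sparsity or by varying gradient scales, but not by the Gaussian model.

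## References

1. M. Jin, S. Roth, P. Favaro. Normalized blind deconvolution. ECCV, 2018.
2. T. Chan, C.-K. Wong. Total variation blind deconvolution. IEEE Trans. Image Process., 1998.
3. A. Levin, Y. Weiss, F. Durand, W. Freeman. Understanding and evaluating blind deconvolution algorithms. CVPR, 2009.
4. D. Perrone, P. Favaro. A clearer picture of total variation blind deconvolution. IEEE TPAMI, 2016.
5. A. Benichoux, E. Vincent, R. Gribonval. A fundamental pitfall in blind deconvolution with sparse and shift-invariant priors. ICASSP, 2013.
6. S. Cho, S. Lee. Convergence analysis of MAP based blur kernel estimation. ICCV, 2017.
7. D. Wipf, H. Zhang. Revisiting Bayesian blind deconvolution. JMLR, 2014.
8. Y. Zhang, Y. Lau, H.-W. Kuo, S. Cheung, A. Pasupathy, J. Wright. On the global geometry of sphere-constrained sparse blind deconvolution. CVPR, 2017.
9. H.-W. Kuo, Y. Zhang, Y. Lau, J. Wright. Geometry and symmetry in short-and-sparse deconvolution. arXiv:1901.00256.
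10. Q. Sun, D. Donoho. Convex sparse blind deconvolution. arXiv:2106.07053.
11. T. Tao, V. Vu. The Littlewood–Offord problem in high dimensions and a conjecture of Frankl and Füredi. Combinatorica, 2012.
12. R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In Convex Geometric Analysis, MSRI Publ. 34, 1999.
13. M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. IMRN, 2015.
14. G. Livshyts, G. Paouris, P. Pivovarov. On sharp bounds for marginal densities of product measures. Israel J. Math., 2016. arXiv:1507.07949.
15. S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.
16. U. Haagerup. The best constants in the Khintchine inequality. Studia Math., 1981.
17. L. Mattner. Mean absolute deviations of sample means and minimally concentrated binomials. Ann. Probab., 2003.
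18. J. Sawa. The best constant in the Khintchine inequality for complex Steinhaus variables, the case p = 1. Studia Math., 1985.
19. N. Caro-Montoya, D. Núñez-Alarcón, D. Serrano-Rodríguez. The sharp constants in the real anisotropic Littlewood's 4/3 inequality and applications. arXiv:2407.06804.
20. Blei's $L^1$ Khintchine inequality: solution of the sharp constant problem. arXiv:2612.45451.
21. A. Eskenazis, P. Nayar, T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. Ann. Probab., 2018.
22. W. Davis, D. Garling, N. Tomczak-Jaegermann. The complex convexity of quasi-normed linear spaces. J. Funct. Anal., 1984.
23. M. Biskup, H. Spohn. Scaling limit for a class of gradient fields with nonconvex potentials. Ann. Probab., 2011.
24. P. Baldi, Y. Rinott. On normal approximations of distributions in terms of dependency graphs. Ann. Probab., 1989.
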